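\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\diag{\operatorname{diag}}
\newcommand\res{\operatorname{res}}

\begin{document}

\title[Local and Global Identifiability]{From local to global
identifiability for reversible phylogenetic models, including
covarion models with any number of classes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Identifiability of evolutionary trees is usually proved one model at
a time, and for models with hidden classes, under a bound on their
number.

We prove two theorems that hold for every analytic, stationary,
time-reversible model, whatever its hidden states. First, if the
Jacobian of the model has full rank at a single point, then one more
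taxon makes the tree and its edge lengths globally identifiable for
generic parameters. Second, with no rank hypothesis, pairwise
dissimilarities generically identify an $n$-taxon tree whenever the
number of free parameters, edge lengths included, is at most
$\binom n2-4$. The extra taxon cannot be omitted, and the second
theorem is false with $\binom n2$ parameters.

As an application, four taxa suffice to identify the tree under the
two-base covarion model, and under Galtier's model with any number
of classes. This answers two questions of Allman and Rhodes.
\end{abstract}

\maketitle

\section{Introduction}

Most phylogenetic analyses assume that each site in a sequence
evolves along a tree by a stationary, time-reversible Markov process.
The state of this process is often only partly observed. Along with
a base, it may record a rate class, a preferred base composition, or
whether the site is at present free to vary. New combinations of such
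features are proposed regularly, and for each one we need to know that
the tree is \emph{identifiable}, meaning that it is determined by the
distribution of bases at the leaves. Otherwise no method of inference
can be consistent.

A weaker property is much easier to check. A model is \emph{locally
identifiable} on a tree if the Jacobian of the map from numerical
parameters to distributions has full column rank. One point of full
rank shows that, generically, nearby parameters on that tree give
different distributions. On its face this says nothing about distant
parameters or other trees.

\smallskip

Global results have needed arguments adapted to the model. Allman and
Rhodes \cite{AR06} introduced \emph{analytic $(\lambda,\kappa)$-state
models}, with $\lambda$ hidden states and $\kappa$ observable bases.
Using ranks of flattenings, they gave a criterion for generic
identifiability of the tree when $\lambda<\kappa^2$. Their method does
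not reach the covarion model of Tuffley and Steel \cite{TS98} with two
bases, or the DNA model of Galtier \cite{Gal01} with four or more
classes, and they posed both cases as open problems. They later
identified the numerical parameters of covarion models with at most
$\kappa$ classes, on a known tree with at least seven leaves
\cite{AR09}.

Separate arguments treat GTR+$\Gamma$ \cite{AAR08,WS10},
GTR+$\Gamma$+I \cite{CH11}, profile mixtures \cite{YAR21}, mixtures of
general Markov and related models \cite{RS12,KS25}, and rate variation
on very large trees \cite{MR13}. A theorem on generic parameters of one
model need not apply to a submodel, so even fixing some rates at
empirical values reopens the question. Some restriction on the model
is also necessary, since with an arbitrary distribution of rates all
trees can produce the same distribution \cite{SSH94}.

\medskip

In this paper we show that for reversible models the global question
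reduces to the local one. Section \ref{sec:models} defines the class
of \emph{analytic reversible models}. It places no bound on the
number of hidden states, and it contains the analytic submodels of
its members. In Section \ref{sec:local} we prove that if such a model
is locally identifiable on a tree, then on any tree obtained by adding
one leaf the topology and edge lengths are generically identifiable.
If local identifiability holds whichever leaf is removed, the process
is identified too, up to a natural equivalence. Thus a rank
computation at one point can replace a proof designed for the model.

In Section \ref{sec:count} we remove even that computation. Any model
in the class with $s$ free process parameters generically identifies
every $n$-taxon tree, with its edge lengths, provided
$$s+(2n-3)\le \binom n2-4.$$
So about $\sqrt{2s}$ taxa are enough. Only the probability that each
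pair of taxa differ is needed, even though no distance formula may
exist for the model. Section \ref{sec:sharp} shows that the bound is
within three parameters of the best possible, and that the extra
taxon in the first theorem is necessary.

Section \ref{sec:cov} answers the two questions of \cite{AR06}, on all
trees with four or more leaves. For the two-base model the answer
depends on the base frequencies. Four taxa suffice for generic
frequencies, but five are needed when the frequencies are equal.

\medskip

Passing from local to global uniqueness with one redundant observation
has precedents in other subjects. Ovchinnikov, Pillay, Pogudin and
Scanlon \cite{OPPS22} do so with one more experiment on an algebraic
differential equation, and Tanigawa \cite{Tan15} with one more vertex
of a rigid framework. Our setting is different in that the maps are not
algebraic, the times of observation are unknown, and so is the tree.
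The main idea is to vary the edge lengths in a direction along which a
competing process is forced to stay fixed. The competing clock must then
be a periodic distortion of the true one, and reversibility rules out
any nontrivial such distortion.

Throughout, as in \cite{AR09}, \emph{generic} means outside a set of
Lebesgue measure zero. Only the true parameters are assumed generic.
They are compared with all parameters on all trivalent trees.

\section{Analytic reversible models}\label{sec:models}

Trees are unrooted and trivalent, with leaves labeled by a set $X$ of
$n$ taxa. Edge lengths $t\in\R_{>0}^{2n-3}$ on a tree $T$ give a
distance $d_{ij}$ between each two leaves. More generally, summing
arbitrary real edge weights along paths gives a vector $w=(w_{ij})$,
which we call \emph{$T$-additive}. We use three standard facts
\cite{SS03}. A $T$-additive vector determines its edge weights. For any
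four leaves, two of the sums $w_{ij}+w_{kl}$, $w_{ik}+w_{jl}$,
$w_{il}+w_{jk}$ are equal. Finally, the distances $d_{ij}$ determine
both $T$ and $t$.

Consider a stationary reversible Markov process on a state space
$\Omega$, not necessarily finite, with stationary distribution $\mu$.
We assume, as usual, that its transition operators $M_t$ form a strongly
continuous semigroup on $L^2(\mu)$. By reversibility they are
self-adjoint. A leaf in state $\omega$ displays base $i\in[\kappa]$ with
probability $J_i(\omega)$. In most models $J_i$ is the indicator of a
set of states.

Running the process along $T$ gives a joint distribution of bases at
the leaves, which does not depend on a choice of root. Its marginal on a
subset of the taxa is the distribution for the induced tree, with
lengths added when edges are merged.

The probability that two leaves at distance $d$ display different bases
is the \emph{dissimilarity function} of the process. By the spectral
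theorem it has the form
\begin{equation}\label{eq:F}
F(d)=1-\sum_{i=1}^\kappa\langle J_i,M_dJ_i\rangle
=F(0)+\int_{(0,\infty)}(1-e^{-xd})\,d\eta(x),
\end{equation}
for a finite positive measure $\eta$.

\medskip

An \emph{analytic reversible model with $s$ parameters} is a family of
such processes, indexed by a connected open set $\Theta\subseteq\R^s$,
with these properties:
\begin{enumerate}
\item[(A1)] For each tree $T$, the joint distribution $P_T(\theta,t)$
is analytic on $U_T=\Theta\times\R_{>0}^{2n-3}$.
\item[(A2)] The function $F_\theta(d)$ extends analytically to a
neighborhood of $\Theta\times[0,\infty)$, the value $F_\theta(0)$ does
not depend on $\theta$, and $F_\theta'(0)=1$.
\end{enumerate}
If the base is a function of the state, then $F_\theta(0)=0$, and
$F'_\theta(0)=1$ is the convention that lengths are measured in expected
substitutions per site. By Equation (\ref{eq:F}), $F_\theta'>0$
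everywhere. We write
$$D_T(\theta,t)=\big(F_\theta(d_{ij})\big)_{i<j}\in\R^{\binom n2}$$
for the vector of dissimilarities. It is a linear function of
$P_T(\theta,t)$.

After time is normalized, the following are examples.

\begin{enumerate}
\item Rate matrix models: Here $\Omega=[\lambda]$, each state displays a
fixed base, and $M_t=\exp(Qt)$, where $\mu$ and $Q$ are analytic in
$\theta$, $\diag(\mu)Q$ is symmetric, and bases change at a positive
rate. This includes GTR, GTR with rate classes or invariable sites, and
the covarion models of \cite{TS98,Gal01,AR09}. It also includes profile
mixtures, and models that combine covarion switching with discrete
$\Gamma$ rates \cite{Hue02,WSSR07}.

\item Continuous $\Gamma$ rates: Each site follows a model as in (1), at
a speed drawn from a $\Gamma$ distribution. Averaging replaces
$\exp(A)$ by $(I-A/\alpha)^{-\alpha}$, for matrices $A$ with
non-positive real spectrum, so analyticity is preserved.

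\item Submodels: The composition of a model with an analytic map into
$\Theta$ is again a model. In particular, parameters may be tied
together or fixed at any values.
\end{enumerate}

A model is \emph{locally identifiable on $T$} if the differential $dP_T$
is injective at some point of $U_T$. By analyticity it is then injective
on an open set of full measure.

\begin{lem}\label{lem:up}
A model that is locally identifiable on an induced subtree of $T$ is
locally identifiable on $T$.
\end{lem}

\begin{proof}
At a generic point, suppose $dP_T$ kills a tangent vector. Marginalizing
to the subtree shows that its $\theta$-component is zero. As
$F_\theta'>0$, the vanishing of $dD_T$ then shows that it changes no
$d_{ij}$, so its $t$-component is zero.
\end{proof}

\section{Global identifiability from local
identifiability}\label{sec:local}

A coincidence between two distributions that occurs at generic
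parameters must persist when those parameters are varied. The first
lemma makes this precise.

\begin{lem}\label{lem:section}
Let $\Phi:U\to\R^K$ and $\Phi':U'\to\R^K$ be analytic maps on open
subsets of Euclidean spaces. For generic $u\in U$ the following holds.
Whenever $\Phi(u)=\Phi'(u')$, there are an open ball $V$ about $u$ and an
analytic map $\Psi:V\to U'$ with $\Psi(u)=u'$ and $\Phi=\Phi'\circ\Psi$
on $V$.
\end{lem}

\begin{proof}
The zero set of an analytic map is a countable union of analytic
submanifolds \cite{BM88}. Write $\{(u,u'):\Phi(u)=\Phi'(u')\}$ in this
way. By Sard's theorem, a generic $u$ is a regular value of the
projection to $U$ from every one of these manifolds. A submersion has a
local analytic section through each of its points.
\end{proof}

The second lemma compares the clocks of two processes.

\begin{lem}\label{lem:period}
Let $F$ and $G$ have the form (\ref{eq:F}), with $F(0)=G(0)$ and
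$F'(0)=G'(0)=1$. Suppose there are constants $\delta>0$ and $\delta'$,
and a function $\varphi$, such that
$$F(y)=G(\varphi(y)),\qquad F(y+\delta)=G(\varphi(y)+\delta')$$
for all $y$ in an open interval, with all arguments positive. Then
$F=G$.
\end{lem}

\begin{proof}
Both functions are continuous and strictly increasing. So $\delta'>0$,
the map $\varphi$ is a homeomorphism of open intervals, and the
hypothesis is symmetric in $F$ and $G$. We may therefore assume
$F(\infty)\le G(\infty)$.

Then $\varphi=G^{-1}\circ F$ is defined and continuous on $[0,\infty)$,
is analytic on $(0,\infty)$, and has $\varphi(0)=0$. The identity
$\varphi(y+\delta)=\varphi(y)+\delta'$ extends to all $y\ge0$. Hence
$F(k\delta)=G(k\delta')$ for $k=0,1,2,\dots$.

Letting $k\to\infty$ shows that the measures $\eta_F$ and $\eta_G$ have
equal mass. It follows that
$$\int e^{-k\delta x}\,d\eta_F(x)=\int e^{-k\delta'x}\,d\eta_G(x)
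\qquad\text{for all }k\ge 0.$$
A finite measure on $[0,1]$ is determined by its moments. So the images
of $\eta_F$ under $x\mapsto e^{-\delta x}$ and of $\eta_G$ under
$x\mapsto e^{-\delta'x}$ agree, and $F(\delta y)=G(\delta'y)$ for all
$y\ge0$. Differentiating at $0$ gives $\delta=\delta'$.
\end{proof}

For a leaf $x$, let $T-x$ denote the tree induced on the other taxa.
Call $\theta$ and $\theta'$ \emph{quartet equivalent} if they give the
same distribution on a $4$-leaf tree for every choice of its edge
lengths.

\begin{thm}\label{thm:local}
Let $T$ have $n\ge4$ leaves, and consider an analytic reversible model
that is locally identifiable on $T-x$ for some leaf $x$. Let
$(\theta,t)\in U_T$ be generic, and suppose
$$P_T(\theta,t)=P_{T'}(\theta',t')$$
for any tree $T'$ and any $(\theta',t')\in U_{T'}$. Then
\begin{enumerate}
\item[(i)] $T'=T$, $t'=t$, and $F_{\theta'}=F_\theta$.
\item[(ii)] If the model is locally identifiable on $T-x$ for every leaf
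$x$, then $\theta'$ is quartet equivalent to $\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\res_x:U_T\to U_{T-x}$ give the parameters of the induced tree, and
define $\res_x'$ similarly for $T'$. These are restrictions of surjective
linear maps, and they do not alter $\theta$.

For generic $u=(\theta,t)$, the differential $dP_{T-x}$ is injective at
$\res_x(u)$, and the distances from $x$ to the other leaves are distinct.
Lemma \ref{lem:section}, applied to each of the finitely many $T'$, gives
$\Psi:V\to U_{T'}$ with $\Psi(u)=(\theta',t')$ and
$P_T=P_{T'}\circ\Psi$. Shrink $V$ so that the two conditions on $u$ hold
throughout it. Summing over the base at $x$ gives
\begin{equation}\label{eq:marg}
P_{T-x}\circ\res_x=P_{T'-x}\circ\res'_x\circ\Psi .
\end{equation}
The left side has rank $s+2n-5$, which is the dimension of $U_{T'-x}$.
So $dP_{T'-x}$ is injective at every point of $\res'_x(\Psi(V))$.
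Differentiating Equation (\ref{eq:marg}) now shows that
\begin{equation}\label{eq:frozen}
d(\res'_x\circ\Psi)\ \text{ vanishes on }\ \ker(d\res_x)
\ \text{ throughout }V.
\end{equation}

Vary only the length of the pendant edge of $T$ at $x$. By
(\ref{eq:frozen}), this changes neither $\theta'$ nor any distance on
$T'$ between leaves other than $x$. Removing the neighbor of $x$ from
$T'$ divides the other $n-1\ge3$ leaves into two non-empty sets. Choose
$i\ne j$ in one set and $k$ in the other, labeled so that
$d_{xj}>d_{xi}$. Then
$$\delta=d_{xj}-d_{xi}\qquad\text{and}\qquad
\delta'=d'_{xj}-d'_{xi}=d'_{kj}-d'_{ki}$$
both stay constant while $d_{xi}$ runs through an interval. Since
$F_\theta(d_{xi})=F_{\theta'}(d'_{xi})$ and
$F_\theta(d_{xj})=F_{\theta'}(d'_{xj})$, Lemma \ref{lem:period} gives
$F_\theta=F_{\theta'}$. This function is injective, so all distances on
the two trees agree. This proves (i).

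For (ii), we may assume (\ref{eq:frozen}) holds for every leaf. The
$\theta'$-component of $\Psi$ is then constant in the directions of
$W=\sum_x\ker(d\res_x)$, which we view as a space of edge weights. The
proof of (i) applies at each point of $V$, so
$$P_T(\theta,t+w)=P_T(\theta',t+w)\qquad\text{for all small }w\in W.$$

The space $W$ contains the direction of each pendant edge. Let $a,b$ be
leaves with a common neighbor, and let $e$ be the third edge at that
vertex. Lengthening $e$ while equally shortening the pendant edge at $b$
does not affect $T-a$. So $W$ also contains the direction of $e$. Choose
one leaf from each of the two subtrees beyond the other end of $e$. With
$a$ and $b$ they form a quartet whose five edge lengths vary freely as
$w$ varies in $W$. Thus $\theta$ and $\theta'$ give the same quartet
distribution for an open set of lengths, and by (A1) for all lengths.
\end{proof}

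\begin{rem}
The proof does not require $\theta'$ to come from the same model. It may
come from any analytic reversible model with at most $s$ parameters and
the same value of $F(0)$. If that model has fewer than $s$ parameters,
Equation (\ref{eq:marg}) is already impossible.
\end{rem}

Quartet equivalence is easy to analyze, because the edge lengths are now
known and may be chosen at will. For instance, we have the following.

\begin{cor}\label{cor:relabel}
Consider a rate matrix model on $\lambda$ states with $\mu>0$, and
suppose that for one value of $\theta$ the vectors $Q^kJ_i$, with
$k\ge0$ and $i\in[\kappa]$, span $\R^\lambda$. If the model is locally
identifiable on all trees with $n_0\ge3$ leaves, then on every tree with
more than $n_0$ leaves, $T$, $t$, $\mu$ and $Q$ are generically
identifiable, up to a permutation of the hidden states that preserves
bases.
\end{cor}

\begin{proof}
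By Lemma \ref{lem:up} and Theorem \ref{thm:local}, it is enough to
compare a generic $\theta$ with a quartet equivalent $\theta'$. The
vectors $h=\exp(Qy)J_i$, $y>0$, span $\R^\lambda$. Their inner products
in $L^2(\mu)$ are $2$-leaf probabilities. So
$\exp(Qy)J_i\mapsto\exp(Q'y)J_i$ extends to a linear isometry
$A:L^2(\mu)\to L^2(\mu')$, which is onto by dimension.

The sums $\sum_\omega\mu(\omega)h_1(\omega)h_2(\omega)h_3(\omega)$ are
$3$-leaf probabilities, so $A$ preserves them too. Hence
$A(h_1h_2)=(Ah_1)(Ah_2)$ for the pointwise product. An automorphism of
the algebra $\R^\lambda$ permutes coordinates. By construction this one
fixes each $J_i$ and carries $\mu,Q$ to $\mu',Q'$.
\end{proof}

Where local identifiability fails, a generic distribution comes from
infinitely many parameter values. So for the models of Corollary
\ref{cor:relabel}, Jacobian ranks determine to within one the number of
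taxa needed to identify all parameters.

\section{Identifiability of tree topology from a parameter
count}\label{sec:count}

We now seek a condition that requires no computation. For $\xi\in\R^s$,
let
$$g_\xi=\frac{\partial_\xi F_\theta}{F'_\theta},\qquad
\mathcal G_\theta=\{g_\xi:\xi\in\R^s\},\qquad
s_*=\max_\theta\,\dim\mathcal G_\theta .$$
Thus $s_*\le s$ counts the parameters that affect the dissimilarity
function. By (A2), each $g_\xi$ is analytic on $[0,\infty)$ and vanishes
to order at least $2$ at $0$. Representing a change in edge lengths by
its additive vector $w$, we have
\begin{equation}\label{eq:dD}
dD_T(\xi,w)_{ij}=F'_\theta(d_{ij})\big(g_\xi(d_{ij})+w_{ij}\big).
\end{equation}

We must therefore understand when a function $g$ takes tree distances to
an additive vector. The additive vectors have codimension
$$\binom n2-(2n-3)=\binom{n-2}2 .$$
The next lemma shows that these conditions are as independent as
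possible on every space of functions $g$, and that each pair ignored in
a certain pattern costs at most one condition.

\begin{lem}\label{lem:indep}
Let $S$ be a tree on $X$, with $n\ge4$. Let $a,b\in X$ be distinct, let
$C\subseteq X\smallsetminus\{a,b\}$ have at most two elements, and let
$Z$ be the set of pairs with one member in $\{a,b\}$ and one in $C$. Let
$\mathcal G$ be a space of functions, analytic on $[0,\infty)$ and
vanishing to order at least $2$ at $0$, with
$$\dim\mathcal G\le\binom{n-2}2-2|C|.$$
Then for generic edge lengths, there is no non-zero $g\in\mathcal G$ for
which $(g(d_{ij}))$ agrees outside $Z$ with an $S$-additive vector.

If $C$ is empty, this remains true when one prescribed internal edge has
length $0$ and the other lengths are generic.
\end{lem}

\begin{proof}
The conclusion says that certain vectors are independent modulo a fixed
subspace. This is the non-vanishing of some analytic minor, so one choice
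of lengths is enough. Take a basis of $\mathcal G$ whose elements have
distinct orders $k_1,k_2,\dots$ at $0$ and leading coefficients $1$. As
$\varepsilon\to0$, we have
$\varepsilon^{-k_l}g_l(\varepsilon d_{ij})\to d_{ij}^{k_l}$. Independence
is an open condition, so it suffices to treat the span of these
monomials. From now on, $\mathcal G$ denotes a space of polynomials
divisible by $y^2$.

Order the leaves $x_1,\dots,x_n$ with those of $C$ last, and let $S_k$ be
the tree induced on the first $k$. For $k\ge2$ set
$$r_k=\begin{cases}k-2&\text{if }x_{k+1}\notin C,\\
\max(k-4,0)&\text{if }x_{k+1}\in C,\end{cases}
\qquad N_k=r_2+\dots+r_{k-1}.$$
Then $N_n\ge\binom{n-2}2-2|C|$. Since $r_2=0$ and $r_k\le r_{k-1}+1$, we
also have $r_k\le N_k+1$.

Let $K_k\subseteq\mathcal G$ consist of those $g$ whose values on the
pairs of $S_k$ outside $Z$ agree with an $S_k$-additive vector. Then
$K_{k+1}\subseteq K_k$. We claim that for $\mathcal G$ of any finite
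dimension, and generic lengths,
\begin{equation}\label{eq:claim}
\dim K_k\le\max(\dim\mathcal G-N_k,\,0).
\end{equation}
The case $k=n$ gives the lemma, and the case $k=2$ is trivial. To pass
from $k$ to $k+1$, we may assume $r=r_k\ge1$. The leaf $x=x_{k+1}$ is
attached, by an edge of length $z$, to a point $o$ on an edge of $S_k$.
Let $h_i$ be the distance from $o$ to the leaf $i$.

\smallskip

We first select the conditions to be used. Let $Y$ be the set of leaves
$i$ of $S_k$ with $\{x,i\}\notin Z$. If $Y$ meets both sides of $o$, let
$A$ and $B$ be its two parts. Otherwise $x\in C$, and we let
$A=Y\smallsetminus C$ and $B=\emptyset$. In either case
$$(|A|-1)+\max(|B|-1,0)\ge r .$$

Suppose $i,j$ both lie in $A$, or both in $B$. There is a leaf $l$ on the
opposite side of $o$ with $\{l,i\},\{l,j\}\notin Z$. In the first case
take $l\in Y$, and in the second take any leaf on that side. An additive
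vector satisfies $w_{xi}-w_{xj}=w_{li}-w_{lj}$, so each $g\in K_{k+1}$
satisfies
\begin{equation}\label{eq:diff}
g(z+h_i)-g(z+h_j)=g(d_{li})-g(d_{lj}).
\end{equation}
The right side does not involve $z$.

\smallskip

Next fix the lengths other than $z$ so that two generic conditions hold.
The first is that (\ref{eq:claim}) holds on $S_k$ both for $\mathcal G$
and for the span of $y^2,\dots,y^{N_k+1}$. Then each non-zero element of
$K_k$ has degree at least $N_k+2>r$.

The second is that no non-constant polynomial of degree at most $r$ is
constant on each of the sets $\{h_i:i\in A\}$ and $\{h_i:i\in B\}$. This
is a rank condition, so we need only show that it can hold. Make the
$h_i$ distinct, and lengthen the edge from $o$ toward $A$ until the
values on $A$ exceed those on $B$. By Rolle's theorem, the derivative of
such a polynomial would have $r$ distinct zeros, which is impossible.

By the second condition, there are linear combinations
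$\ell_1,\dots,\ell_r$ of the functionals $f\mapsto f(h_i)-f(h_j)$ in
(\ref{eq:diff}) such that $\ell_p(y^p)=1$ and $\ell_p(y^q)=0$ for all
other $q$ with $0\le q\le r$. So every $g\in K_{k+1}$ satisfies
$$E_p(g,z):=\ell_p\big(g(z+\cdot)\big)-c_p(g)=0,\qquad 1\le p\le r,$$
where $c_p$ is linear in $g$ and independent of $z$. If $g$ is monic of
degree $m>r$, Taylor's formula shows that $E_p(g,z)$ is a polynomial in
$z$ with leading term $\binom mp z^{m-p}$.

Let $q=\min(\dim K_k,r)$, and choose monic $g_1,\dots,g_q\in K_k$ of
distinct degrees $m_1,\dots,m_q$. The determinant of
$(E_p(g_i,z))_{1\le i,p\le q}$ has leading coefficient
$$\det\left(\binom{m_i}p\right)
=\frac{\prod_i m_i\,\prod_{i<j}(m_j-m_i)}{1!\,2!\cdots q!}\ne0 .$$
For large $z$ it follows that $\dim K_{k+1}\le\dim K_k-q$. This proves
(\ref{eq:claim}) for $k+1$.

\smallskip

For the last assertion, choose $x_1,\dots,x_4$ from the four subtrees
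around the prescribed edge. When $k=3$ we have $r=1$, and the second
condition only asks that two pendant lengths differ. When $k\ge4$,
neither edge at $o$ is the prescribed one. So the argument never needs
that edge to have positive length.
\end{proof}

\begin{thm}\label{thm:count}
Consider any analytic reversible model, and a tree $T$ with $n\ge4$
leaves such that
$$s_*+(2n-3)\le\binom n2-4 .$$
Let $(\theta,t)\in U_T$ be generic. If $D_T(\theta,t)=D_{T'}(\theta',t')$
for any tree $T'$ and any $(\theta',t')\in U_{T'}$, then $T'=T$, $t'=t$,
and $F_{\theta'}=F_\theta$.

If some edge of $T$ has exactly three leaves on one side, the constant
$4$ may be replaced by $2$.
\end{thm}

\begin{proof}
Root $T$ at a leaf $f$, and let $a,b$ be a pair of sibling leaves of
greatest depth. The sibling of the clade $\{a,b\}$ is a clade $C$ with
one or two leaves. Under the additional hypothesis, we instead take
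$\{a,b\}\cup C$ to be the given three leaves, with $a,b$ siblings, and
$f$ to be any other leaf. In both cases $s_*\le\binom{n-2}2-2|C|$. Fix
$c\in C$, and define $Z$ as in Lemma \ref{lem:indep}.

The indicator vector $\mathbf 1_Z$ is $T$-additive. Indeed, at the vertex
where $\{a,b\}$ and $C$ meet, give weight $\frac12$ to the edges leading
to these two clades and weight $-\frac12$ to the third edge.

\smallskip

For any tree $S$ on $X$, call a point of $U_S$ \emph{good} if
$\dim\mathcal G_\theta=s_*$ and no non-zero $g\in\mathcal G_\theta$ gives
a vector $(g(d_{ij}))$ agreeing outside $Z$ with an $S$-additive one. By
Equation (\ref{eq:dD}), this says that $dD_S$, with the rows in $Z$
deleted, attains a fixed upper bound on its rank. Good points exist by
Lemma \ref{lem:indep}, so they form an open set of full measure.

Equation (\ref{eq:dD}) also shows that $dD_S$ has rank at most
$N=s_*+2n-3$ everywhere, and rank exactly $N$ at good points. Moreover,
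at a good point,
\begin{equation}\label{eq:good}
\text{if $dD_S(\xi,w)$ is supported on $Z$, then }\partial_\xi F_\theta=0 .
\end{equation}

Let $u=(\theta,t)$ be a good point with $d_{ac}\ne d_{bc}$ at which Lemma
\ref{lem:section} applies. We obtain $\Psi:V\to U_{T'}$ with
$\Psi(u)=u'=(\theta',t')$ and $D_T=D_{T'}\circ\Psi$. The point $u'$ need
not be good. However, $dD_{T'}$ must have rank $N$ at $u'$, and hence
nearby. By the rank theorem, $D_{T'}$ maps a neighborhood $V'$ of $u'$
onto an $N$-dimensional manifold $M$, as a submersion with connected
fibers.

By (\ref{eq:good}), vectors tangent to these fibers do not change the
dissimilarity function at good points. Good points are dense and the
kernel of $dD_{T'}$ varies continuously, so the same holds at every point
of $V'$. The dissimilarity function is therefore constant on each fiber.

Shrink $V$ so that $\Psi(V)\subseteq V'$ and all its points are good and
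have $d_{ac}\ne d_{bc}$. Then $D_T:V\to M$ is a submersion. The image
$M_0$ of the good points of $V'$ is open and dense in $M$, so its
preimage $V_0$ is dense in $V$.

\smallskip

Start at a point of $V_0$, with dissimilarity function $F$, and add
$y\mathbf 1_Z$ to the distances, for small $y$. This gives a curve in
$M_0$ along which only the coordinates in $Z$ change. Lift it to a curve
of good points of $V'$. By (\ref{eq:good}), the dissimilarity function
along the lift is a fixed function $G$.

Let $w$ be the change in the distances on $T'$ between parameter values
$0$ and $y\ne0$. It is $T'$-additive. Since $d'_{ij}=G^{-1}(F(d_{ij}))$,
it is zero outside $Z$ and non-zero on $Z$. For the leaves $a,b,c,f$ the
three sums are
$$w_{ab}+w_{cf}=0,\qquad w_{ac}+w_{bf}=w_{ac},\qquad
w_{bc}+w_{af}=w_{bc}.$$
Two of them are equal, so $w_{ac}=w_{bc}$. Thus $d'_{ac}-d'_{bc}$ is
constant along the curve, as is $d_{ac}-d_{bc}\ne0$. Lemma
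\ref{lem:period} gives $F=G$.

By constancy on fibers, each point of $V_0$ has the same dissimilarity
function as its image under $\Psi$. By continuity this holds at $u$ as
well. So $F_\theta=F_{\theta'}$, all distances agree, and
$(T',t')=(T,t)$.
\end{proof}

\begin{cor}\label{cor:taxa}
Under every analytic reversible model with $s$ parameters, trees and edge
lengths are generically identifiable when $n\ge\sqrt{2s}+4$. Under every
rate matrix model on $\lambda$ states, they are generically identifiable
when $n\ge2\sqrt\lambda+3$, whatever the values of $s$ and $\kappa$.
\end{cor}

\begin{proof}
If $s=0$, then $F$ is known and there is nothing to prove. If $s\ge1$,
the first bound gives $\binom{n-2}2\ge s+4$.

With $\lambda$ states,
$F_\theta(d)=\sum_{k=1}^{\lambda-1}a_k(1-e^{-x_kd})$ where
$\sum a_kx_k=1$. This is a smooth family with $2\lambda-3$ parameters. As
$\theta$ varies, the values of $F_\theta$ at $s_*$ suitable points fill
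an open subset of $\R^{s_*}$. Hence $s_*\le2\lambda-3$, and the second
bound gives $\binom{n-2}2\ge2\lambda+1\ge s_*+4$.
\end{proof}

For example, by Theorem \ref{thm:count} nine taxa suffice for any DNA
model that adds at most nine parameters to the eight of GTR. This
includes the combinations of covarion switching and $\Gamma$ rates in
\cite{Hue02,WSSR07}, whose identifiability was left open in \cite{AR09}.
Fourteen taxa suffice for a protein mixture with $60$ fixed profiles,
fixed exchangeabilities, free weights and a free $\Gamma$ shape. No
genericity is required of the fixed values.

\section{Non-identifiability at the parameter count}\label{sec:sharp}

When an internal edge shrinks to length $0$, three topologies meet along
a hypersurface. If the model fills the space of possible data, there are
only two sides of that hypersurface for them to occupy.

\begin{lem}\label{lem:sides}
Let $\Phi_1,\Phi_2,\Phi_3$ be local diffeomorphisms from a neighborhood
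of a point $(z_0,0)\in\R^{K-1}\times\R$ to $\R^K$, which agree where the
last coordinate is $0$. Then for two of them, the images of the points
with positive last coordinate share a non-empty open set.
\end{lem}

\begin{proof}
Each $\Phi_1^{-1}\circ\Phi_i$ is a local diffeomorphism fixing the
hyperplane. So its image of the positive side contains a small open
half-ball at $(z_0,0)$, on one side of the hyperplane or the other. Two
of the three half-balls are on the same side.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $n\ge4$.
\begin{enumerate}
\item[(i)] For every analytic reversible model with
$s_*+(2n-3)\ge\binom n2$, there are $n$-leaf trees $T\ne T'$ and a
non-empty open subset of $U_T$ whose dissimilarity vectors are also
produced on $T'$.
\item[(ii)] There is an analytic reversible model with
$s+(2n-3)=\binom n2$, locally identifiable on all $n$-leaf trees, for
which the same is true of the full joint distributions.
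\end{enumerate}
\end{thm}

\begin{proof}
For (i), choose $\theta_0$ with
$\dim\mathcal G_{\theta_0}\ge\binom{n-2}2$. Restrict $\theta$ to an
affine subspace through $\theta_0$, of dimension $\binom{n-2}2$, on whose
directions $\xi\mapsto g_\xi$ is injective. Let $T_1,T_2,T_3$ be the
resolutions of a tree with one vertex of degree four, and let $t_e$ be
the length of the new edge.

The maps $D_{T_i}$ extend analytically across $t_e=0$, where they agree.
Their Jacobians are square. By Equation (\ref{eq:dD}) and the last
assertion of Lemma \ref{lem:indep}, all three are non-singular at
$\theta_0$, with $t_e=0$ and the other lengths generic. Lemma
\ref{lem:sides} gives an open set of dissimilarity vectors produced on
two of the trees, and we take its preimage.

For (ii), we use a stationary form of the threshold model \cite{Fel05}.
Let $s=\binom{n-2}2$, and let $\theta=(p_0,\dots,p_s)$ range over the
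open probability simplex. The hidden state consists of independent
stationary Ornstein--Uhlenbeck processes $Y_0,\dots,Y_s$, where $Y_k$ has
mean $0$, variance $1$, and correlation $e^{-(k+1)cd}$ at distance $d$. A
leaf displays the sign of $\sum_k\sqrt{p_k}\,Y_k+\zeta$, with $\zeta$ an
independent standard normal variable.

These variables are jointly Gaussian over the leaves, with variance $2$
and covariances $H(d_{ij})$, where
$$H(d)=\sum_{k=0}^s p_ke^{-(k+1)cd}.\qquad\text{Hence}\qquad
F_\theta(d)=\frac1\pi\arccos\frac{H(d)}2 .$$
We have $F_\theta(0)=\frac13$, and taking $c=\pi\sqrt3/\sum_k(k+1)p_k$
gives $F'_\theta(0)=1$. Orthant probabilities are analytic in a
non-singular covariance matrix, so (A1) and (A2) hold.

The functions $e^{-(k+1)cd}$ and $d\,e^{-(k+1)cd}$ are linearly
independent, so $s_*=s$. Local identifiability follows from Lemma
\ref{lem:indep}. Finally, $D_T$ determines the covariance matrix, and
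therefore $P_T$, so (i) completes the proof.
\end{proof}

Part (ii) shows that the extra leaf in Theorem \ref{thm:local} is needed
for every $n$. Part (i) extends an example of Steel \cite{Ste09}, who
showed that pairwise comparisons fail to identify quartets under an
equal-input model with unknown $\Gamma$ shape.

\begin{rem}
For any model, Theorems \ref{thm:count} and \ref{thm:sharp} decide whether
dissimilarities generically identify all $n$-leaf trees, unless
$s_*+2n-3$ is one of the three integers just below $\binom n2$. We have
not settled those three cases.
\end{rem}

\section{Identifiability for covarion models on four
taxa}\label{sec:cov}

We finish with the models that prompted the questions of \cite{AR06}. Let
$\boldsymbol\pi,R$ be the free parameters of a normalized GTR model on
$\kappa$ bases. Let there be $m$ classes, with probabilities
$\boldsymbol\sigma=(\sigma_j)$ and rates $r_j\ge0$ of mean $1$. We assume
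these depend analytically on one parameter $\alpha$, and that the
variance $v=v(\alpha)$ of the rates is not constant. In class $j$ the
base evolves by $r_jR$, and at rate $\nu>0$ the class is redrawn from
$\boldsymbol\sigma$. Thus
$$Q=\diag(r_1,\dots,r_m)\otimes R
+\nu(\mathbf 1\boldsymbol\sigma-I)\otimes I .$$
We call this a \emph{renewal covarion model}.

The Tuffley--Steel model has $m=2$, $\alpha=\sigma_1$, and rates
$1/\sigma_1$ and $0$. Galtier's SSRV model has $m\ge2$ equally likely
classes, with rates obtained by discretizing a $\Gamma$ distribution of
shape $\alpha$. Their variance is positive and tends to $0$ as
$\alpha\to\infty$, so it is not constant.

\medskip

For a union $S$ of edges, let $\ell(S)$ be its length and $\tau_S$ the
integral of the rate over it. Given the history of the classes, bases
evolve by the GTR model with edge lengths $\tau_e$. Let $\chi$ be a right
eigenvector of $R$ with eigenvalue $-\rho\ne0$, scaled so that
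$\E_{\boldsymbol\pi}\chi^2=1$, and let $\chi_a$ be its value on the base
at the leaf $a$. Set
$$k(S)=\log\E\,e^{-\rho\tau_S}.$$
Conditioning on the history of the classes gives
$$\E(\chi_a\chi_b)=e^{k(S_{ab})},\qquad
\E(\chi_a\chi_b\chi_c)=(\E_{\boldsymbol\pi}\chi^3)\,e^{k(S_{abc})},$$
where $S_{ab}$ and $S_{abc}$ are the subtrees spanned by the indicated
leaves.

The rates at two points at distance $d$ have covariance $ve^{-\nu d}$.
Let $\gamma=\gamma(\alpha)$ be the third central moment of the rates, and
let $I(S)=\int_S\int_S\operatorname{dist}(p,p')\,dp\,dp'$. Expanding in
the cumulants of $\tau_S$, we obtain
\begin{equation}\label{eq:cum}
k(S)=-\rho\ell+\frac{v\rho^2}2\ell^2-\frac{\gamma\rho^3}6\ell^3
-\frac{v\nu\rho^2}2I(S)+O(|t|^4).
\end{equation}
Since $e^{k(S)}$ is built from matrix exponentials, $k(S)$ is analytic in
all parameters near $t=0$, and the expansion may be differentiated. If
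$S$ is a star with legs $y_1,y_2,\dots$, direct integration gives
\begin{equation}\label{eq:I}
I(S)=\frac13\sum_i y_i^3+\sum_{i\ne j}y_i^2y_j=\frac{\ell^3}3-2e_3(y),
\end{equation}
where $e_j$ denotes the $j$th elementary symmetric function. For a path,
$I(S)=\ell^3/3$.

\begin{thm}\label{thm:cov}
Consider a renewal covarion model with any number of classes.
\begin{enumerate}
\item[(i)] If $\kappa\ge3$ and $n\ge4$, then the tree, the edge lengths,
$\boldsymbol\pi$, $R$, $\nu$, and the distribution of rates are
generically identifiable.
\item[(ii)] If $\kappa=2$, then the tree topology is generically
identifiable for $n\ge4$, and the edge lengths are for $n\ge5$.
\item[(iii)] In the submodel with $\kappa=2$ and
$\boldsymbol\pi=(\frac12,\frac12)$, the tree topology is not generically
identifiable for $n=4$. The tree and its edge lengths are generically
identifiable for $n\ge5$.
\end{enumerate}
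\end{thm}

\begin{proof}
Generically $v>0$ and $v'(\alpha)\ne0$, and we assume this throughout.

For (i), we prove local identifiability on three leaves. As in the
analysis of $\Gamma$ rates in \cite{WS10}, we compare two eigenvalues.
Suppose the non-zero eigenvalues $-\rho_1,-\rho_2,\dots$ of $R$ are
distinct, and let $k_j(d)$ be the value of $k$ for $\rho_j$ and a path of
length $d$. The matrix of conditional probabilities between two leaves is
$\E\exp(R\tau)$. It has the same eigenspaces as $R$, and distinct
eigenvalues $1,e^{k_1(d)},e^{k_2(d)},\dots$. So a vector in the kernel of
$dP_T$ fixes, to first order, $\boldsymbol\pi$, the eigenspaces of $R$,
and each $k_j$ at the three distances between leaves.

Put $q=\rho_2/\rho_1$ and $\beta=\nu/\rho_1$. As $d$ varies, the point
$(k_1,k_2)$ traces the graph of an analytic function $\psi$. Rescaling
time shows that $\psi$ depends only on $q,\alpha,\beta$. Eliminating $d$
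from Equation (\ref{eq:cum}) gives
$$\psi(z)=qz+\frac{(q^2-q)v}2z^2
+\left(\frac{(q^2-q)v\beta}6+c(q,\alpha)\right)z^3+O(z^4),$$
with $c(q,\alpha)$ independent of $\beta$. The derivatives of $\psi$ with
respect to $q$, $\alpha$ and $\beta$ vanish at $0$ to orders exactly $1$,
$2$ and $3$. They are therefore linearly independent, and so are their
values at three generic points.

The three distances range over an open set, so generically our tangent
vector fixes $q$, $\alpha$ and $\beta$. Each $k_j$ has negative
derivative in $d$ and in $\rho_j$, so the vector also fixes the products
$\rho_1d$ and all ratios $\rho_j/\rho_1$. It can then only rescale $R$,
which the normalization forbids. Hence the vector is zero.

Lemma \ref{lem:up} and Theorem \ref{thm:local} now identify the tree, the
edge lengths, and the $2$-leaf distribution as a function of $d$. Its
value and derivative at $0$ give $\boldsymbol\pi$ and $R$. By Equation
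(\ref{eq:cum}), the functions $k_1,k_2$ give $v$, $\gamma\rho_1+v\nu$ and
$\gamma\rho_2+v\nu$, and hence $\nu$. Conditioning on the first redrawing
of the class shows that the Laplace transform of $e^{k_1(d)}$ is
$$\frac{h(z)}{1-\nu h(z)},\qquad\text{where}\quad
h(z)=\sum_j\frac{\sigma_j}{z+\nu+\rho_1r_j}.$$
So $h$ is determined, and its poles and residues give the distribution of
rates.

\medskip

For (ii) and (iii), consider the quartet $ab|cd$, with internal edge $e$.
Here $\rho$ is determined by $\boldsymbol\pi$. Let $S_1,\dots,S_7$ be
unions of edges, and suppose that the $7\times5$ matrix $\Lambda$
expressing their lengths in terms of $t$ has rank $5$. By Equation
(\ref{eq:cum}), at lengths $\varepsilon t$ the Jacobian determinant of
$(k(S_i))_i$ with respect to the five lengths, $\alpha$ and $\nu$ is
\begin{equation}\label{eq:jac}
\tfrac14\rho^9vv'\,\varepsilon^5\,
\det\big(\Lambda\ \big|\ \ell(S_i)^2\ \big|\ I(S_i)\big)
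+O(\varepsilon^6).
\end{equation}
To show that the determinant displayed is non-zero, we apply to its last
two columns two functionals that annihilate the columns of $\Lambda$.

\smallskip

For (ii), suppose $\pi_1\ne\frac12$, so that
$\E_{\boldsymbol\pi}\chi^3\ne0$. Take
$$S_{ab},\ S_{ac},\ S_{ad},\ S_{bc},\ S_{cd},\ S_{abc},\ S_{acd}.$$
The corresponding values of $k$, and $\pi_1$, are functions of the
marginal distributions on $\{a,b,c\}$ and $\{a,c,d\}$. For each of these
triples, use the functional that takes the entry for the triple and
subtracts half the sum of the entries for its three paths. If the legs
are $y_1,y_2,y_3$, its values on the last two columns are $e_2(y)$ and
$\frac12\sum_{i\ne j}y_i^2y_j$.

For $t_a=t_b=2$ and $t_c=t_d=t_e=1$, the legs are $(2,2,2)$ and
$(3,1,1)$. The resulting vectors $(12,24)$ and $(7,13)$ are independent.
So the map sending the eight parameters to
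$(\pi_1,k(S_1),\dots,k(S_7))\in\R^8$ is generically a local
diffeomorphism, and preimages of null sets under it are null.

On the tree $ac|bd$, however, the same two marginals depend on the
lengths only through $t_a$, $t_c$, $t_b+t_e$ and $t_d+t_e$. The same
eight statistics are then functions of seven parameters, so they lie in a
null set. Thus a generic distribution on $ab|cd$ does not arise on
$ac|bd$. Exchanging $c$ and $d$ excludes $ad|bc$. (This step is an
analytic form of the matroid criterion of Hollering and Sullivant
\cite{HS21}.)

Quartets determine a tree, so the topology is generically identifiable
for all $n\ge4$. We have also shown local identifiability on quartets, so
Lemma \ref{lem:up} and Theorem \ref{thm:local} apply when $n\ge5$.

\smallskip

For (iii), we have $\chi=\pm1$, and all odd moments vanish. Also
$\E(\chi_a\chi_b\chi_c\chi_d)=e^{k(S)}$, where $S$ is the union of the
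four pendant edges. The joint distribution is therefore equivalent to the
values of $k$ on the six paths and on $S$.

Take $t_e=0$ and distinct pendant lengths, and put
$\Delta=(t_a-t_b)(t_c-t_d)$ and $\ell=\ell(S)$. Use the functionals
$$[S_{ac}]+[S_{bd}]-[S_{ad}]-[S_{bc}]\qquad\text{and}\qquad
[S]-[S_{ab}]-[S_{cd}],$$
where brackets select an entry. By Equation (\ref{eq:I}), their values on
the last two columns form the matrix
$$\begin{pmatrix}2\Delta&\Delta\ell\\
2d_{ab}d_{cd}&d_{ab}d_{cd}\,\ell-2e_3(t_a,t_b,t_c,t_d)\end{pmatrix},$$
with determinant $-4\Delta e_3\ne0$. The same calculation applies to the
other two quartet trees.

By (\ref{eq:jac}), all three parameterizations are local diffeomorphisms
at a common star tree. Lemma \ref{lem:sides} gives an open set of
parameters for which the topology is not identifiable. On the other hand,
the Jacobian stays non-singular for small $t_e>0$. So the model is
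locally identifiable on quartets, and Lemma \ref{lem:up} and Theorem
\ref{thm:local} apply when $n\ge5$.
\end{proof}

\begin{cor}
Tree topologies on four or more taxa are generically identifiable under
the Tuffley--Steel model with $\kappa=2$, and under the SSRV model for
every $\kappa\ge2$ and every number of classes $m\ge2$. For the
Tuffley--Steel model with $\kappa=2$, all numerical parameters are
generically identifiable on five or more taxa.
\end{cor}

\begin{proof}
Only the last claim remains. Theorem \ref{thm:local} identifies
$F_\theta$, and with $\boldsymbol\pi$ this gives $k$ on paths of every
length. Equation (\ref{eq:cum}) then gives $v=1/\sigma_1-1$, hence
$\sigma_1$ and $\gamma$, and finally $\nu$.
\end{proof}

The remark after Theorem \ref{thm:local} also bears on the problem,
studied in \cite{TS98}, of distinguishing covarion evolution from
variation of rates across sites. Equation (\ref{eq:cum}) holds for the
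latter with $\nu=0$, and for $\kappa\ge3$ quartet equivalence determines
$\nu$. So a generic renewal covarion distribution on four taxa does not
arise, on any trivalent tree, from GTR+$\Gamma$ or GTR+$\Gamma$+I.

Finally, our arguments assume a single stationary reversible process on
the whole tree. Reversibility makes dissimilarity a function of distance
alone, and it supplies the representation (\ref{eq:F}). We do not know
whether local identifiability implies global identifiability, with one
more taxon, for irreversible or non-stationary processes.

\end{document}
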